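# How Much Can Depth Help? Tight Version-Space Bounds for Multi-Turn Program Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-turn program correction, a tree search such as Scattered Forest Search (SFS) can refine programs that are themselves refinements. Iterative Refinement of Repair Instructions (IRRI) instead keeps its initial programs fixed and accumulates feedback. Tanaka and Sato (2026) observed that the two perform alike, but it was not known whether refinement in width can keep up with refinement in depth. We settle this question for testers that stop at the first failure, when the correct program is one repair away and IRRI samples from its version space. If the feedback lists the tests that were run, IRRI matches the Pass@$k$ of every search method up to an additive $2k^2/(n+1)$ after $n$ rounds. This holds for every repair space and every randomized test plan, with no dependence on their size or dimension. No width-only method can improve the quadratic overhead, and we determine its leading constant. If the feedback shows only the failed test, the overhead is exponential: $2^{O(k)}$ rounds of IRRI suffice, and every width-only method may need $2^{\Omega(k)}$. If the tester continues to a second failure, no bound in terms of $k$ exists. These results also determine the largest gap between proper and improper equivalence queries against a fixed randomized order-induced counterexample generator.

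## 1 Introduction

A basic design choice in multi-turn program correction is which program to revise next. Sequential methods revise the latest program (Madaan et al., 2023; Shinn et al., 2023). SFS grows a forest and can revise any of its nodes (Light et al., 2025). IRRI always returns to an initial program and uses earlier feedback to choose a better repair (Tanaka and Sato, 2026).

Tanaka and Sato studied these methods through version spaces (Mitchell, 1977) and suggested that IRRI can replace SFS. Their theorems concern whether the version space shrinks and retains a correct repair. They do not compare how quickly the methods find that repair. Depth can help in two ways. First, the correct program may lie beyond a single repair, an event whose probability they bound. Second, a deeper program can be a better *experiment*. Although incorrect, it may pass tests that shallow programs fail, and thereby reach more informative tests. This advantage remains even when a single repair suffices.

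We determine the size of the second advantage. We model IRRI as a sampler from its version space and compare it with arbitrary methods, which may submit any program and use unlimited computation. The table gives the worst-case number of rounds needed to match $k$ rounds of such a method up to a small constant loss in success probability.

| Feedback in one round | Rounds of IRRI | Results |
|---|---|---|
| All tests run, up to the first failure | $\Theta(k^2)$ | Theorems 1 and 2 |
| Only the first failed test | $2^{\Theta(k)}$ | Theorems 3 and 4 |
| All tests run, up to the second failure | Unbounded | Proposition 1 |

The upper bounds hold instance by instance, and IRRI does not know the method with which it is compared. The lower bounds apply to every width-only method. Both upper bounds come from showing that a long run of IRRI contains a correctly distributed run of the competing method.

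## 2 Related work

Submitting a program and receiving a failed test is an equivalence query (Angluin, 1988). Restricting submissions to single repairs makes the queries *proper*. With adversarial counterexamples, this restriction can be arbitrarily costly. With counterexamples drawn from a known distribution conditioned on failure, $O(\log|H|)$ proper queries suffice for a finite class $H$ (Angluin and Dohrn, 2017; Bhatia, 2021). Chase, Freitag and Reyzin (2024) replaced $\log|H|$ by the Littlestone dimension.

The closest work is that of Braverman et al. (2026). They extend the Littlestone bound to all symmetric counterexample generators, including those induced by random orders and decision trees, and show that it is tight for the *worst* generator. This does not compare proper and improper queries on a *given* generator, where the optimal number of rounds can be arbitrarily smaller than the dimension. We make that comparison. Chase and Mehalel (2026) determine the worst-case price of properness in the different setting of adversarial online prediction.

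Sampling from a weighted version space is Thompson sampling, or the Gibbs algorithm (Thompson, 1933; Haussler et al., 1994). Sellke and Valiant (2026) prove that it is 2-competitive for mistakes in Bayesian bandit models. There, the competitor has the same actions as the sampler; ours has additional actions. Chan and Cotterell (2026) use language-model priors for program induction, with test inputs chosen by the learner.

Our proofs use several existing ideas. A posterior sample and the truth are identically distributed, a standard tool (Russo and Van Roy, 2014). Controlling the rank of a draw against a competitor underlies stable lotteries in voting (Cheng et al., 2019; Charikar et al., 2025). The proof of Theorem 3 adapts the greedy rejection sampler of Harsha et al. (2010). Its tree of guessed histories resembles the expert constructions of Ben-David et al. (2009) and Chase and Mehalel (2026), although our tree exists only in the analysis.

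## 3 Problem setting and refinement methods

### 3.1 Problem setting

Let $X$ and $Y$ be finite sets of inputs and outputs. We identify a program with its behavior, so the program space is $C=Y^X$. The correct program, or *target*, is an unknown $f\in C$.

**Test plans.** A *plan* $\tau$ is a finite decision tree. Each internal node carries an input and has one child for each output. A program follows the path selected by its own outputs. An ordinary list of tests is the special case in which the next input does not depend on these outputs.

A *tester* draws a fresh, independent plan in every round from a fixed, finitely supported distribution. This distribution is arbitrary, but does not depend on the target or the submission. Examples include fixed suites, shuffled suites, randomly chosen shards, and generated suites with correlated inputs.

**Execution.** The tester follows the path of the submitted program $g$ and stops at the first rejection. A node with input $x$ rejects if $g(x)\ne f(x)$, and then prints a message $\varphi(x,f(x))$. The function $\varphi$ is fixed. It may, for example, give the expected output or no information.

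We also allow false negatives. In each run, a node with input $x$ is independently *faulty* with probability $\rho(x)$. A faulty node rejects every program and prints an independent message from a finitely supported distribution $\kappa_x$. We write $\omega$ for all the randomness of one run. A tester is *sound* if $\rho=0$, and *complete* if every run rejects every $g\ne f$. Our upper bounds require neither property.

**Feedback.** We consider two forms.

- The *log* $\mathrm{Log}(g,f,\omega)$ lists the inputs that were run, states whether the last one was rejected, and gives any message.
- The *failed test* $\mathrm{Fail}(g,f,\omega)$ gives only the rejected input and its message, or says that all tests passed.

Our results for the second form hold whether or not it also gives the number of tests passed.

### 3.2 Tree-search methods

A *method* $A$ is any randomized rule that chooses a program in $C$ from its previous submissions and feedback. It may know the tester, the repair space and the prior defined below. This includes SFS and sequential refinement, at any depth, when they are run with the given tester.

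Let $\mathrm{Pass}_k(A,f)$ be the probability that one of the first $k$ submissions equals $f$. A method that stops early is regarded as repeating its last submission.

### 3.3 Iterative Refinement of Repair Instructions (IRRI)

Fix the initial programs. Let $H\subseteq C$ be the set of programs obtainable by applying one repair instruction to one of them. This is the hypothesis space of Tanaka and Sato, with each pair of a program and an instruction identified with its result. A method is *width-only* if all its submissions lie in $H$.

IRRI is width-only. In round $t$ it submits $h_t\in H$ and receives feedback $e_t$. Its shared information is derived from the history $O_t=((h_1,e_1),\ldots,(h_t,e_t))$. Since an incomplete tester may pass a wrong program, we let IRRI use its whole budget.

## 4 Theoretical analysis using version spaces

We first specify how IRRI uses its shared information. We then treat the two forms of feedback and draw the consequences for SFS.

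### 4.1 Definition and assumption

Let $\pi$ be a distribution on $H$, representing the language model's preferences before it receives feedback. Define the weighted version space

$$
\pi_t(f)\ \propto\ \pi(f)\prod_{s=1}^t\Pr[e_s\mid h_s,f].
$$

For a sound tester with log feedback, $\pi_t$ is simply $\pi$ conditioned on the version space $\mathcal V_t$, the set of targets consistent with $O_t$. It can then be computed without knowing the distribution of plans.

**Assumption 1 (Coverage).** There is $\alpha\in(0,1]$ such that, for every $t$, every history of positive probability under $\pi$, and every $h\in H$, IRRI satisfies

$$
\Pr[h_t=h\mid O_{t-1}]\ \ge\ \alpha\,\pi_{t-1}(h).
$$

Thus IRRI samples from its weighted version space with probability $\alpha$, and may otherwise choose any single repair. We measure the advantage of a competing method $A$ by

$$
\Delta_A(k,n)=\mathbb E_{f\sim\pi}\Big[\big(\mathrm{Pass}_k(A,f)-\mathrm{Pass}_n(\mathrm{IRRI},f)\big)_+\Big],
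$$

where $u_+=\max(u,0)$. The positive part prevents gains on some targets from offsetting losses on others.

### 4.2 Log feedback

**Theorem 1.** *Under Assumption 1, for every $H$, $\pi$ and tester with log feedback, every method $A$, and all $k,n\ge1$,*

$$
\Delta_A(k,n)\ \le\ \frac{\left(k+1+\frac12\ln k\right)^2}{2\alpha(n+1)}\ \le\ \frac{2k^2}{\alpha(n+1)}.
$$

Appendix A.1 contains the proof. After $2k^2/(\alpha\delta)$ rounds, IRRI is within $\delta$ of every $k$-round search, including one designed for the particular instance. The next theorem shows that more careful selection of repairs cannot improve this rate.

**Theorem 2.** *For all $k\ge2$, $n\ge1$, $\varepsilon\in(0,1)$ and $\eta>0$, there are a class $H$ with binary outputs and a sound, complete tester whose plans are lists, with the following properties.*

1. *(Depth) Some method $A$, using only failed tests, has $\mathrm{Pass}_k(A,f)\ge1-(1-\varepsilon)^{k-1}$ for every $f\in H$.*
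2. *(Width) Every width-only method $B$, even with logs, has $\mathbb E_f\,\mathrm{Pass}_n(B,f)\le n\varepsilon^2/2+\eta$ for uniform $f\in H$.*

The construction is in Appendix A.2. The method $A$ uses just one program outside $H$, which we may place two repairs from an initial program. Thus depth two already achieves the worst case. The Littlestone dimension of these classes can be made arbitrarily large, so earlier upper bounds give no guarantee in terms of $k$.

The two theorems also determine the leading constant. Let $\Delta^\star(k,n)$ be the supremum of $\Delta_A(k,n)$ over all instances and methods, with log feedback and $\alpha=1$.

**Corollary 1.** *Let $k\to\infty$.*

1. *(Below the threshold) If $n/k^2\to0$, then $\Delta^\star(k,n)\to1$.*
2. *(Above the threshold) If $n/k^2\to\infty$, then $\Delta^\star(k,n)=(1+o(1))\,k^2/(2n)$.*

### 4.3 Failed-test feedback

Without the passed tests, IRRI cannot in general tell whether another program would have received the same feedback. A bound that depends only on the budgets nevertheless exists.

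**Theorem 3.** *Under Assumption 1, for every $H$, $\pi$ and tester with failed-test feedback, every method $A$ using that feedback, and all $k,n\ge1$,*

$$
\Delta_A(k,n)\ \le\ \frac{3^{k+1}}{\big(\alpha(n+1)\big)^{1/9}}.
$$

**Theorem 4.** *For all $d,n\ge1$ and $\eta>0$, there are a class $H$ with binary outputs and a sound, complete tester whose plans are lists, such that the following hold under failed-test feedback.*

1. *(Depth) Some method $A$ has $\mathrm{Pass}_{14d+1}(A,f)\ge1-2^{1-d}$ for every $f\in H$.*
2. *(Width) Every width-only method $B$, even if told how many tests passed, has $\mathbb E_f\,\mathrm{Pass}_n(B,f)\le n2^{-d}+\eta$ for uniform $f\in H$.*

Appendices A.3 and A.4 contain the proofs. In the analysis of Tanaka and Sato, an observation is a failed test. Theorem 4 shows that such observations can leave every width-only method exponentially behind, even with sound tests and a correct single repair. On the same instance, Theorem 1 shows that IRRI with logs and $\alpha=1$ succeeds with constant probability in $O(d^2)$ rounds. Recording *which* tests passed can therefore give an exponential speedup that recording their number cannot.

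### 4.4 Consequences for SFS and proper learning

The distribution of real tasks need not equal $\pi$ or be supported on $H$. Let $\delta_\alpha(k,n)$ denote the bound in Theorem 1 or Theorem 3, according to the feedback.

**Corollary 2.** *The following hold for every $H$, tester and method $A$.*

1. *(Other task distributions) Suppose that Assumption 1 holds and that a distribution $P$ on $C$ satisfies $P(f)\le\Lambda\pi(f)$ for all $f\in H$. Then*
$$
\mathbb E_P\,\mathrm{Pass}_k(A,f)\ \le\ \mathbb E_P\,\mathrm{Pass}_n(\mathrm{IRRI},f)+P(C\setminus H)+\Lambda\,\delta_\alpha(k,n).
$$
2. *(Every target) Without Assumption 1, there is a width-only method $B$ such that, for all $f\in H$,*
$$
\mathrm{Pass}_n(B,f)\ \ge\ \mathrm{Pass}_k(A,f)-\delta_1(k,n).
$$
3. *(Proper versus improper queries) Suppose that some method finds every $f\in H$ with probability at least $2/3$ in $k$ rounds. Then a width-only method does so in $24k^2$ rounds with logs, and in $2^{O(k)}$ rounds with failed tests. There are instances requiring $\Omega(k^2)$ and $2^{\Omega(k)}$ rounds, respectively.*

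Both corollaries are proved in Appendix A.5. For $A=\mathrm{SFS}$, the first property separates the two benefits of depth. The term $P(C\setminus H)$ accounts for programs beyond a single repair. Under the realizability assumption of Tanaka and Sato, its average over $N$ initial programs is at most $(1-q^{\mathrm{IRRI}})^N$. The last term bounds every other benefit of the tree.

## 5 Conclusion

We have determined the worst-case cost of replacing tree search by refinement of fixed initial programs. For testers that stop at the first failure, the cost is quadratic when passed tests are visible and exponential when they are hidden. Sampling from the weighted version space attains both rates. This proves a quantitative form of the suggestion that IRRI can replace SFS, and identifies feedback under which that suggestion fails.

Our bounds count submissions and do not measure computation. Assumption 1 idealizes a language model, and we have not tested it experimentally. Our noise model does not cover persistently wrong expected outputs. Finally, the lower bounds are worst-case constructions, and the gap may be much smaller on particular benchmarks.

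## Appendix A: Proofs

Both upper bounds use the following conventions.

- We take $A$ to be deterministic. The general case follows by fixing its random seed and using convexity of $u\mapsto u_+$. We define $A$ arbitrarily on impossible histories.
- By Assumption 1, the law of $h_t$ given $O_{t-1}$ has the form $\alpha\pi_{t-1}+(1-\alpha)q_t$, where $q_t$ depends only on $O_{t-1}$. We choose the component with an independent coin. A round is *exact* if it uses $\pi_{t-1}$.
- We draw $f\sim\pi$ and couple runs of $A$ and IRRI, each with its correct law given $f$. In any such coupling, $\Delta_A(k,n)$ is at most the probability that $A$ succeeds in $k$ rounds and IRRI fails in $n$ rounds.

### A.1 Proof of Theorem 1

Fix $g\in C$ and a plan $\tau$. Let $x_1,\ldots,x_L$ be the inputs on the full path of $g$. Define the *agreement index* of a program $h$ by

$$
a(h)=\begin{cases}
\min\{j:h(x_j)\ne g(x_j)\}&\text{if this set is nonempty},\\
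L+1&\text{if it is empty and }h\ne g,\\
L+2&\text{if }h=g.
\end{cases}
$$

For a log $e$ of $h$, define $\mathrm{Cut}(g,h,e)$ as follows. If $g$ and $h$ agree on all inputs in $e$, return $e$. Otherwise, end the log with a rejection at the first input $x$ on which they differ. Use the message of $e$ if $h$ was rejected there, and $\varphi(x,h(x))$ if $h$ passed.

For later use, let $\mathrm{Fail}^*(g,f,\omega)$ be a new symbol $\top$ if $g=f$, and $\mathrm{Fail}(g,f,\omega)$ otherwise.

**Lemma 1.** *If $a(h)\ge a(f)$ for the plan of $\omega$, then:*

1. *$g=f$ implies $h=f$;*
2. *$\mathrm{Log}(g,f,\omega)=\mathrm{Cut}(g,h,\mathrm{Log}(h,f,\omega))$;*
3. *$\mathrm{Fail}^*(g,f,\omega)$ equals $\mathrm{Fail}(h,f,\omega)$ or $\mathrm{Fail}^*(g,h,\omega)$.*

*Proof.* If $g=f$, then $a(h)=L+2$, so $h=g$ and all three claims hold. Assume $g\ne f$. If $g$ and $h$ agree on the inputs in the log of $h$, their runs are identical, which gives claims 2 and 3.

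Otherwise, their first disagreement in that log is at position $j=a(h)\le L$. Since $h$ passed the preceding tests, those nodes are not faulty and $f=h=g$ on their inputs. Hence $a(f)\ge j$, and so $a(f)=j$. Therefore $g$ passes $j-1$ tests and is rejected at $x_j$.

If $h$ is also rejected there, it receives the same message. If $h$ passes there, the node is not faulty and $h(x_j)=f(x_j)$. The message for $g$ is then $\varphi(x_j,h(x_j))$, and $g$ would have the same run if the target were $h$. Both claims follow in either case. $\square$

**Lemma 2.** *Fix $g$ and a distribution $\nu$ on $H$. Draw $f\sim\nu$, $h\sim\nu$, $\omega$, and a uniform $\xi\in[0,1]$ independently. Put*

$$
U=\nu\{h':a(h')>a(h)\}+\xi\,\nu\{h':a(h')=a(h)\}.
$$

*Then $U$ is uniform on $[0,1]$ and independent of $(f,\omega)$. Moreover, for $\varepsilon\in[0,1]$,*

$$
\Pr[U\le\varepsilon,\ a(h)<a(f)]\le\varepsilon^2/2.
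$$

*Proof.* Condition on $(f,\omega)$. Partition $[0,1]$ into consecutive intervals, one for each value of $a$ in decreasing order, with lengths equal to their $\nu$-probabilities. The draw $h$ selects an interval with probability equal to its length, and $\xi$ selects a uniform point in it. This proves the first claim.

Given $(h,\omega,\xi)$, the probability that $a(f)>a(h)$ is at most $U$. The probability in the second claim is therefore at most $\mathbb E[U\mathbf 1\{U\le\varepsilon\}]=\varepsilon^2/2$. $\square$

*Proof of Theorem 1.* Define

$$
d_0=0,\qquad d_j=1+\sqrt{1+d_{j-1}^2},\qquad v_j=d_j^2/2.
$$

Then $v_j-v_{j-1}=d_j$, $d_1=2$, and $d_j\ge j+1$ for $j\ge1$. For $j\ge2$ it follows that $d_j\le d_{j-1}+1+1/(2j)$. Hence

$$
d_k\le k+1+\tfrac12\ln k\le2k. \tag{1}
$$

Condition on which of the $n$ rounds are exact.

**The simulation.** Alongside IRRI, maintain a simulated copy of $A$. Consider an exact round $t$. Suppose that $j\ge1$ steps of $A$ remain, that its next program is $g$, and that $m$ exact rounds remain, including this one.

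Compute $U_t$ as in Lemma 2, using $\nu=\pi_{t-1}$, the submission $h_t$, the plan $\tau_t$, and a fresh $\xi_t$. *Select* the round if

$$
U_t\le\varepsilon:=\min\{1,\ d_j/(m+1)\}.
$$

If the round is selected, give $\mathrm{Cut}(g,h_t,e_t)$ to the simulated copy. Otherwise that copy waits. A selected round is an *error* if $a(h_t)<a(f)$. The simulation *fails* if it has an error or selects fewer than $k$ rounds.

**The posterior is unchanged.** Let $\mathcal G_t$ be generated by $O_t$ and all plans and variables $\xi_s$ up to round $t$. It determines the state of the simulated copy.

Given $(\tau,h,f)$, the probability of a log $e$ is a product of two terms. The first is the indicator that $e$ is compatible with the path of $h$ in $\tau$, and does not involve $f$. The second has a factor $(1-\rho(x))\mathbf 1\{f(x)=h(x)\}$ for each passed input and, for a rejection at $x$ with message $u$, a factor

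$$
\rho(x)\kappa_x(u)+(1-\rho(x))\,\mathbf 1\{f(x)\ne h(x),\ \varphi(x,f(x))=u\}.
$$

This second term does not involve $\tau$. By Bayes' rule, the law of $f$ given $\mathcal G_t$ is therefore $\pi_t$. Lemma 2 thus applies in each exact round, conditionally on $\mathcal G_{t-1}$. The round is selected with probability $\varepsilon$ and is an error with probability at most $\varepsilon^2/2$.

**The probability of failure.** We claim that, from any state with $j$ steps and $m$ exact rounds remaining, the conditional probability of a future error or of not finishing is at most $v_j/(m+1)$.

We use induction on $m$. The claim is immediate if $j=0$. It is also immediate if $d_j>m+1$, since $v_j\ge d_j$. These cases cover $m=0$. Otherwise $\varepsilon=d_j/(m+1)$, and the probability is at most

$$
\frac{\varepsilon^2}{2}+\frac{\varepsilon v_{j-1}+(1-\varepsilon)v_j}{m}
=v_j\left(\frac1{(m+1)^2}+\frac1m-\frac2{m(m+1)}\right)
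\le\frac{v_j}{m+1}.
$$

**The coupling.** Let $\omega'_1,\ldots,\omega'_k$ be the tester's randomness in the selected rounds, padded with fresh draws if necessary. Given $f$ and the entire past, selection of round $t$ is independent of $\omega_t$, by the first part of Lemma 2. Hence $\omega'_i$ has the tester's law given $f$, $\omega'_1,\ldots,\omega'_{i-1}$ and the time of the $i$-th selection, or given that there is no such selection. The $\omega'_i$ are therefore i.i.d. and independent of $f$.

Run $A$ against $f$ using these draws. This run has the correct law. If the simulation does not fail, Lemma 1(2) shows inductively that it equals the simulated run. By Lemma 1(1), if it submits $f$, then IRRI submits $f$ in the corresponding selected round.

Finally, the number $M$ of exact rounds is binomial with parameters $(n,\alpha)$, so

$$
\Delta_A(k,n)\le v_k\,\mathbb E\frac1{M+1}=v_k\,\frac{1-(1-\alpha)^{n+1}}{\alpha(n+1)}.
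$$

The theorem follows from (1). $\square$

### A.2 Proof of Theorem 2

Choose large integers $L$ and $M>n$, and put $r=\lceil\varepsilon L\rceil$. The targets $f_z$ are indexed by $z\in\mathbb Z_L^M$.

The inputs form disjoint *ladders*, one for each $(i,s)\in[M]\times\mathbb Z_L$. A ladder has levels $1,\ldots,L$. Each level $\ell\le L-r$ contains one input. Each of the top $r$ levels contains one input labeled $z$ for every $z\in\mathbb Z_L^M$.

Let $\ell_z(i,s)\in[L]$ be congruent to $z_i+s$ modulo $L$. In ladder $(i,s)$, the target $f_z$ outputs $1$ on exactly one input, its *mark*. The mark lies at level $\ell_z(i,s)$, and is the input labeled $z$ if that level is among the top $r$. The tester lists a uniformly random ladder in increasing order of level, followed by all other inputs in a fixed order.

1. Submit the zero program. It is rejected at the target's mark, which is labeled $z$ with probability $r/L\ge\varepsilon$. Repeat until this happens, and then submit $f_z$. This gives the first property.

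2. Let $z$ be uniform, and fix the random seed of $B$. Consider a round with submission $f_{z'}$ and ladder $(i,s)$. Write $\ell=\ell_z(i,s)$ and $\ell'=\ell_{z'}(i,s)$. Call the round *exceptional* if $i$ has appeared before, or $\ell=\ell'$, or $L-r<\ell<\ell'$.

   Any other round stops at the submission's mark or at an unlabeled mark of the target. Its log, and the fact that it is not exceptional, depend on $z$ only through $z_i$. Condition on the earlier ladders and their coordinates of $z$, with no earlier round exceptional. The unused coordinates of $z$ are then independent and uniform.

   The current submission is therefore correct with probability at most $L^{n-M}$. If $i$ is new, then $(\ell,\ell')$ is uniform on $[L]^2$, because $s$ and $z_i$ are independent and uniform. A union bound gives
   $$
   \mathbb E_f\,\mathrm{Pass}_n(B,f)\le n\left(L^{n-M}+\frac nM+\frac1L+\frac{r(r-1)}{2L^2}\right).
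   $$
   The right side tends to $n\varepsilon^2/2$ as $L,M\to\infty$. $\square$

### A.3 Proof of Theorem 3

The simulation in Appendix A.1 revealed each plan. With failed-test feedback, this would change the posterior. We instead keep the state of the simulation hidden and regard each posterior sample as also guessing that state.

Let $Q_{g,f}$ be the law of $\mathrm{Fail}^*(g,f,\omega)$. For a distribution $\nu$ on $H$, define $R^\nu_{g,f}$ by the following experiment. Draw $h\sim\nu$ and $\omega$, and return $\mathrm{Fail}(h,f,\omega)$ or $\mathrm{Fail}^*(g,h,\omega)$, each with probability $1/2$.

**Lemma 3.** *For every $g$, $\nu$ and $\lambda\ge2$,*

$$
\mathbb E_{f\sim\nu}\sum_e\big(Q_{g,f}(e)-\lambda R^\nu_{g,f}(e)\big)_+\le\frac1\lambda.
$$

*Proof.* Use the variables of Lemma 2, with $\varepsilon=2/\lambda$, and write $E=\mathrm{Fail}^*(g,f,\omega)$. Independence of $U$ and Lemma 1(3) give

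$$
\begin{aligned}
\varepsilon Q_{g,f}(e)&=\Pr[U\le\varepsilon,\ E=e\mid f]\\
&\le2R^\nu_{g,f}(e)+\Pr[U\le\varepsilon,\ a(h)<a(f),\ E=e\mid f].
\end{aligned}
$$

Subtract $2R^\nu_{g,f}(e)$, divide by $\varepsilon$, take positive parts, sum over $e$, and average over $f$. By Lemma 2, the result is at most $\varepsilon/2=1/\lambda$. $\square$

*Proof of Theorem 3.* Let both methods run forever. Give $A$ the feedback $\mathrm{Fail}^*$ in place of $\mathrm{Fail}$. This changes nothing up to its first correct submission, and it succeeds exactly when it receives $\top$.

**The simulation.** We construct public information $\mathcal G_t$, a public finite binary tree, and a hidden leaf $S_t$ of that tree. Nodes are binary strings. Each node $\sigma$ carries a public list of feedback values, and $g_\sigma$ is the program that $A$ submits after receiving this list. Initially the tree consists of the root $S_0$, whose list is empty.

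In a round that is not exact, IRRI proceeds as usual, and the tree and hidden leaf do not change. An exact round $t$ has four steps.

1. Using fresh randomness, draw $(h_t,\sigma_t)$ from the conditional law of $(f,S_{t-1})$ given $\mathcal G_{t-1}$. Let $\nu_t$ be the conditional law of $f$ given $\mathcal G_{t-1}$ and $S_{t-1}=\sigma$, evaluated at $\sigma=\sigma_t$.
2. Submit $h_t$ and receive $e_t$. Using a fair coin, set the *proposal* $y_t$ to $e_t$ or to $\mathrm{Fail}^*(g_{\sigma_t},h_t,\omega'_t)$, where $\omega'_t$ is fresh.
3. Attach children $\sigma_t0$ and $\sigma_t1$ to the leaf $\sigma_t$. The first inherits its list. The second inherits its list with $y_t$ appended.
4. If $\sigma_t\ne S_{t-1}$, put $S_t=S_{t-1}$. Otherwise call the round a *trial*. According to the rule below, either *accept* and put $S_t=\sigma_t1$, or *decline* and put $S_t=\sigma_t0$.

The public information consists of the exactness coins and the variables $h_t,\sigma_t,e_t,y_t$. The outcome of step 4 stays hidden. By induction, $S_t$ is always a leaf, and so $\sigma_{t+1}$ is also a leaf.

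A *stage* consists of consecutive trials ending with an acceptance. The program $g=g_{S_{t-1}}$ is constant during a stage. At the start of a stage, set $r=Q_{g,f}$. Write $|r|$ for the total mass of $r$. At a trial, put

$$
R=R^{\nu_t}_{g,f},\qquad \mu(e)=\min\{r(e)/|r|,\ R(e)\},
$$

and accept with probability $\mu(y_t)/R(y_t)$. On declining, replace $r$ by $r-|r|\mu$.

Given $f$, the entire past and the occurrence of a trial, $h_t$ has law $\nu_t$, so $y_t$ has law $R$. The trial therefore accepts $e$ with probability $\mu(e)$. It declines with probability $1-|\mu|$, in which case $|r|$ is multiplied by $1-|\mu|$. In particular, $0\le r\le Q_{g,f}$ and $|r|>0$ almost surely.

Every public variable other than $e_t$ is drawn from a law determined by earlier public variables. The law of $e_t$ is determined by $(h_t,f)$. Thus the law of $f$ given $\mathcal G_t$ is $\pi_t$. Step 1 consequently draws $h_t\sim\pi_{t-1}$, and the construction gives IRRI its correct law.

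**The hidden leaf makes progress.** Let $\mathcal B$ be a finite set of strings closed under taking prefixes. The strings $\sigma_t$ are distinct, because each stops being a leaf when it is drawn. Given that round $t$ is exact, $\sigma_t$ has the same law as $S_{t-1}$. Hence

$$
\alpha\sum_{t=1}^{n+1}\Pr[S_{t-1}\in\mathcal B]
=\mathbb E\,\#\{t\le n+1:t\text{ is exact},\ \sigma_t\in\mathcal B\}\le|\mathcal B|.
$$

Each $S_{t-1}$ in this sum is a prefix of $S_n$, so

$$
\Pr[S_n\in\mathcal B]\le\frac{|\mathcal B|}{\alpha(n+1)}. \tag{2}
$$

Taking $\mathcal B$ to be all strings up to a given length shows that there are almost surely infinitely many trials.

**Stages are short.** Fix a string $\sigma$ that is empty or ends in $1$, and condition on the hidden leaf visiting $\sigma$. Let $D_j$ be the event that it also visits $\sigma0^j$, and let $p_j$ be the conditional probability of $D_j$. On $D_j$ there is exactly one trial at $\sigma0^j$. Let $r_j,R_j,\mu_j$ be the quantities used in that trial.

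Declining has probability $1-|\mu_j|$ and divides $1/|r_j|$ by the same number. By induction, $\mathbb E[\mathbf 1_{D_j}/|r_j|]\le1$. The Cauchy–Schwarz inequality then gives

$$
\mathbb E[\mathbf 1_{D_j}|r_j|]\ge p_j^2. \tag{3}
$$

Given $\mathcal G_{t-1}$ and the event that round $t$ is this trial, $f$ has law $\nu_t$. This holds because $\sigma_t$ is drawn independently of $(f,S_{t-1})$ given $\mathcal G_{t-1}$. Applying Lemma 3 and summing over $t$ yields, for $\lambda\ge2$,

$$
\mathbb E\Big[\mathbf 1_{D_j}\sum_e\big(Q_{g,f}(e)-\lambda R_j(e)\big)_+\Big]\le\frac{p_j}{\lambda}. \tag{4}
$$

Since $|r_j|\le\lambda$ and $r_j\le Q_{g,f}$,

$$
|\mu_j|\ \ge\ \frac1\lambda\sum_e\min\{r_j(e),\lambda R_j(e)\}
\ \ge\ \frac1\lambda\Big(|r_j|-\sum_e\big(Q_{g,f}(e)-\lambda R_j(e)\big)_+\Big).
$$

If $p_j>0$, take $\lambda=2/p_j$. By (3) and (4),

$$
p_j-p_{j+1}=\mathbb E[\mathbf 1_{D_j}|\mu_j|]\ge\frac{p_j^2}{\lambda}-\frac{p_j}{\lambda^2}=\frac{p_j^3}{4}.
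$$

Thus $p_{j+1}^{-2}\ge p_j^{-2}+1/2$ whenever $p_{j+1}>0$. Since $p_0=1$, we obtain $p_j\le\sqrt{2/(j+2)}$.

Let $J_i$ be the number of trials in stage $i$. Specifying $J_1,\ldots,J_{i-1}$ is the same as specifying the string at which that stage starts. We have therefore shown that every stage ends almost surely, and that

$$
\Pr[J_i>u\mid J_1,\ldots,J_{i-1}]\le\sqrt{2/u}\qquad(u>0). \tag{5}
$$

**Accepted proposals form a run of $A$.** Condition on $f$ and the entire past at the start of a stage, and fix a feedback value $e$. Consider the process that equals $r(e)/|r|$ until the stage ends, and afterwards equals the indicator that $e$ was accepted. Its expectation after a trial is

$$
\mu(e)+(1-|\mu|)\,\frac{r(e)-|r|\mu(e)}{|r|(1-|\mu|)}=\frac{r(e)}{|r|}.
$$

If $|\mu|=1$, the second term is absent and $\mu=r/|r|$, so the same conclusion holds. The process is a bounded martingale, and the stage ends almost surely. Hence $e$ is accepted with probability $Q_{g,f}(e)$. The accepted proposals therefore have the law of the feedback in a run of $A$ against $f$.

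A proposal can equal $\top$ only if $h_t=g$. It can then be accepted only if $Q_{g,f}(\top)>0$, that is, only if $g=f$. Consequently, if $k$ stages end within $n$ rounds and this run of $A$ succeeds within $k$ steps, IRRI also succeeds.

**Counting.** By (5),

$$
\mathbb E[J_i^{1/4}\mid J_1,\ldots,J_{i-1}]\le\int_0^\infty\min\{1,\sqrt2\,s^{-2}\}\,ds=2^{5/4}.
$$

Markov's inequality gives $\Pr[J_1\cdots J_k>K]\le2^{5k/4}K^{-1/4}$ for every $K>0$.

Let $\mathcal B$ consist of the strings $0^{j_1-1}1\,0^{j_2-1}1\cdots1\,0^{j_i-1}$, where $1\le i\le k$ and $j_1,\ldots,j_i$ are positive integers with product at most $K$. This set is closed under prefixes, and

$$
|\mathcal B|\le\sum_{i=1}^k\ \sum_{j_1,\ldots,j_i\ge1}\frac{K^2}{(j_1\cdots j_i)^2}\le2^{k+1}K^2.
$$

If fewer than $k$ stages have ended by round $n$, then either $J_1\cdots J_k>K$ or $S_n\in\mathcal B$. By (2),

$$
\Delta_A(k,n)\le\frac{2^{5k/4}}{K^{1/4}}+\frac{2^{k+1}K^2}{\alpha(n+1)}.
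$$

Take $K=(\alpha(n+1))^{4/9}$ and use $2^{5k/4}+2^{k+1}\le3^{k+1}$. $\square$

### A.4 Proof of Theorem 4

Each target will contain a $d$-bit key. The zero program obtains linear equations for the key, while a program in $H$ with a wrong key learns essentially only that its key is wrong.

Choose large integers $m$ and $M$. All arithmetic on bits is in $\mathbb F_2$. A target is indexed by

$$
z=\big(s,(b_i,w_i)_{i\in[M]}\big)\in\mathbb F_2^d\times(\mathbb F_2\times[m])^M,
$$

where $s$ is the key. There are four disjoint kinds of inputs. In the table, $i\in[M]$, $p\in\mathbb F_2^m$, $u,v\in\mathbb F_2^d$, $w\in[m]$ and $\beta,\gamma\in\mathbb F_2$.

| Input | Output of $f_z$ |
|---|---|
| $\mathrm{entry}(i,p)$ | $b_i+p_{w_i}$ |
| $\mathrm{clue}(i,v,w,\beta,\gamma)$ | $1$ exactly when $w=w_i$ and $\gamma=b_i+\langle s,v\rangle$ |
| $\mathrm{gate}(i,u)$ | $b_i+\langle s,u\rangle$ |
| $\mathrm{name}(z')$, for each target index $z'$ | $1$ exactly when $z'=z$ |

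The tester draws $i$ uniformly and begins with one of two lists, each with probability $1/2$.

- A *probe* draws $v$ and $p$ uniformly. It lists $\mathrm{entry}(i,p)$ and then the inputs $\mathrm{clue}(i,v,w,p_w,\gamma)$ in lexicographic order of $(w,\gamma)$.
- A *gate run* lists the $2^d$ inputs $\mathrm{gate}(i,u)$ in uniformly random order.

Either list is followed by all names, and then by all remaining inputs.

**1. Depth.** Submit the zero program $11d$ times. It is always rejected no later than $\mathrm{name}(z)$. It is rejected at a clue exactly when the plan is a probe and $p_{w_i}=b_i$. This has probability $1/4$, independently of $v$. The reported clue then satisfies

$$
\beta+\gamma=p_{w_i}+b_i+\langle s,v\rangle=\langle s,v\rangle.
$$

Each round therefore excludes a given wrong key with probability $1/8$. The probability that some wrong key remains is at most $2^d(7/8)^{11d}\le2^{-d}$.

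Suppose $s$ has been identified. In each of the next $3d$ rounds, draw a fresh bit $b$. Submit the program that outputs $b+\langle s,u\rangle$ on every $\mathrm{gate}(i,u)$ and $0$ elsewhere. With probability $1/4$, the plan is a gate run and $b=b_i$. The program is then rejected at $\mathrm{name}(z)$, the only name at which it can be rejected. The probability that this never happens is at most $(3/4)^{3d}\le2^{-d}$. One further round submits $f_z$, proving the first property.

**2. Width.** Fix a submission $f_{z'}$, where $z'=(s',(b'_i,w'_i)_i)$, and fix the tester's index $i$. Suppose that $(b_i,w_i)$ is uniform on $\mathbb F_2\times([m]\setminus\{w'_i\})$. We claim that the feedback has the same law for every $s\ne s'$. Outputs are binary, so the message is determined by the rejected input and the submission. It suffices to consider that input and its position.

In a gate run, the programs disagree on

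$$
\{u:\langle s+s',u\rangle=b_i+b'_i+1\}.
$$

This is a uniformly chosen member of a partition of $\mathbb F_2^d$ into two equal parts. Its first element in a random order is therefore uniform on $\mathbb F_2^d$. The position of that element is independent of its identity and has a law depending only on $d$.

In a probe, condition on $v$ and $w_i$, and put

$$
c=b_i+b'_i+p_{w_i}+p_{w'_i}.
$$

There are three cases, and which one occurs does not depend on $s$.

- If $c=1$, the rejected input is $\mathrm{entry}(i,p)$, which does not involve $s$.
- If $c=0$ and $w'_i<w_i$, it is $\mathrm{clue}(i,v,w'_i,p_{w'_i},b'_i+\langle s',v\rangle)$, which does not involve $s$.
- If $c=0$ and $w_i<w'_i$, it is $\mathrm{clue}(i,v,w_i,p_{w_i},b_i+\langle s,v\rangle)$. Since $p_{w'_i}$ is an independent uniform bit, conditioning on $c=0$ leaves $(p_{w_i},b_i)$ uniform. The last two arguments of the clue are thus uniform for every $s$.

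In a probe, the input determines its position. This proves the claim. Denote the common law by $W(\cdot\mid z',i)$.

Now let $z$ be uniform. Consider an ideal experiment that answers each submission $f_{z'}$ of $B$ by drawing $i$ uniformly and then sampling from $W(\cdot\mid z',i)$. The submissions in this experiment are independent of $s$. The probability that one of the first $n$ has key $s$ is at most $n2^{-d}$.

In the real experiment, generate each pair $(b_i,w_i)$ when it is first needed. By the claim, we can couple the two experiments to agree until a submission has key $s$, an index $i$ repeats, or $w_i=w'_i$. Before this point, every run ends before the names and uses only $s$ and its own pair. The unused pairs therefore remain independent and uniform. In each round, the last two events have total probability at most $n/M+1/m$.

A correct submission must have key $s$. Hence

$$
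\mathbb E_f\,\mathrm{Pass}_n(B,f)\le n2^{-d}+\frac{n^2}{M}+\frac nm.
$$

Taking $m$ and $M$ large proves the second property. $\square$

### A.5 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* IRRI is width-only. Theorem 2, with uniform $\pi$ and $\eta\to0$, gives

$$
\Delta^\star(k,n)\ge1-(1-\varepsilon)^{k-1}-n\varepsilon^2/2\qquad(0<\varepsilon<1).
$$

If $n/k^2\to0$, take $\varepsilon=(k^2n)^{-1/4}$. Then $k\varepsilon\to\infty$ and $n\varepsilon^2\to0$.

If $n/k^2\to\infty$, take $\varepsilon=(k-1)/n$. The inequality $1-(1-\varepsilon)^j\ge j\varepsilon-j^2\varepsilon^2/2$ gives

$$
\Delta^\star(k,n)\ge\frac{(k-1)^2}{2n}\left(1-\frac{(k-1)^2}{n}\right).
$$

This matches the first bound of Theorem 1 asymptotically. $\square$

*Proof of Corollary 2.*

1. The difference of success probabilities is at most $1$ outside $H$. On $H$, bound it by its positive part and use $P\le\Lambda\pi$.

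2. Consider the finite zero-sum game in which one player chooses a deterministic $n$-round width-only method $B$ and the other chooses $f\in H$. The payoff to the first player is $\mathrm{Pass}_n(B,f)-\mathrm{Pass}_k(A,f)$. Against any distribution $\pi$ of targets, exact sampling from $\pi_t$ has expected payoff at least $-\delta_1(k,n)$. Von Neumann's minimax theorem gives one randomized method with this payoff guarantee against every $f$.

3. Apply property 2 with $n=12k^2$ or $n=(6\cdot3^{k+1})^9$, respectively. Every target is then found with probability at least $1/2$. Two independent repetitions raise this to $3/4$.

   For the quadratic lower bound, use Theorem 2 with $k\ge4$, $\varepsilon=2/(k-1)$ and $n=\lfloor(k-1)^2/4\rfloor$. For the exponential lower bound, use Theorem 4 with $d=\lfloor(k-1)/14\rfloor\ge3$ and $n=2^{d-1}$. Take $\eta=1/10$ in both cases. The unrestricted method succeeds with probability at least $3/4$ on every target, while every width-only method has average success probability at most $3/5$. $\square$

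## Appendix B: Further analysis and discussion

We finally examine the requirement that the tester stop at its first failure. Consider a sound tester whose plans are lists and which prints expected outputs. A run with *limit* $b$ continues until its $b$-th rejection or the end of the list, and returns its whole log.

**Proposition 1.** *Suppose that $A$ receives logs with limit $b$.*

1. *(Limit $2b-1$) If IRRI receives logs with limit $2b-1$ and satisfies Assumption 1, then the bound of Theorem 1 holds.*
2. *(Limit $2b-2$) Let $b\ge2$. For every $n$ and $\eta>0$, there is an instance on which some $A$ always succeeds in two rounds, while every width-only method with limit at most $2b-2$ has $\mathbb E_f\,\mathrm{Pass}_n\le\eta$ for uniform $f\in H$.*

*Proof.*

1. Redefine $a(h)$ as the position of the $b$-th disagreement between $h$ and $g$ in the list. If there is none, use $L+1$ for $h\ne g$ and $L+2$ for $h=g$.

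   Suppose $a(h)\ge a(f)$. Before position $a(f)$, each of $h$ and $f$ disagrees with $g$ at most $b-1$ times. Thus $h$ has at most $2b-2$ rejections there, and its run includes every input in the run of $g$. The log of $h$ reveals $f$ on these inputs, so it determines the log of $g$. This replaces Lemma 1(2). Lemma 1(1) and Lemma 2 are unchanged. The posterior is $\pi$ conditioned on the observed values of $f$, whether or not the plans are revealed. The proof of Theorem 1 therefore applies.

2. Index targets by matrices $z\in[L]^{M\times(b-1)}$. On input $(i,j,\ell)$, let $f_z$ output $1$ exactly when $\ell=z_{ij}$. Add name inputs as in Appendix A.4. The tester draws $i$ uniformly and lists all inputs $(i,j,\ell)$ for this $i$, followed by all names.

   The $b$-th rejection of the zero program is at $\mathrm{name}(z)$, so two rounds suffice. If $z'_{ij}\ne z_{ij}$ for all $j$, then $f_{z'}$ is incorrect and has $2b-2$ rejections before the names. Its log depends on $z$ only through row $i$. Until a row repeats or one of these inequalities fails, the unused rows remain independent and uniform. Every width-only method therefore succeeds within $n$ rounds with probability at most
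   $$
   n\left(\frac nM+\frac{b-1}{L}\right),
   $$
   which is at most $\eta$ for large $L$ and $M$. $\square$

For $b=2$, the second property gives both methods the same tester and proves the last row of the table in Section 1. When $b$ exceeds the length of every list, the first property shows that Theorem 1 also holds for testers that run the entire list and print expected outputs.
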